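# The Value of Aggregated Feedback in Gaussian Process Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much an agent gains in Gaussian process bandits by observing averages of the reward function, or arbitrary linear functionals of it, instead of single values. Our bounds hold for every Gaussian prior and every noise level $\sigma$. Suppose that $N$ adaptive, noise-free linear measurements achieve Bayesian simple regret $R$. We show that $T$ noisy point queries achieve $R+\widetilde O(\sqrt{N/T})(R+\sigma)$, as soon as $T$ exceeds $N$ by a polylogarithmic factor. Point queries also achieve cumulative regret $\widetilde O(TR+\sigma\sqrt{NT}+N)$. Our algorithm runs the linear policy on imagined answers, and makes real queries only where that policy is likely to recommend. We then determine the largest possible speed-up from aggregated feedback at target regret $\varepsilon$. Up to logarithmic factors, it is $1+\min\{\sigma^2/\varepsilon^2,\,1/\sigma^2\}$.

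## 1 Introduction

In a Gaussian process (GP) bandit with a fixed budget, an agent queries an unknown function $f$ drawn from a Gaussian prior and then recommends an arm. The usual oracle returns one noisy value of $f$. Many instruments instead return an average over a region, a derivative or a Fourier coefficient. The posterior remains Gaussian under all such observations, but their value for optimisation is much less clear.

Zhang, Tsuchida and Ong (2022) introduced GP bandits with aggregated feedback. Their regret bound is the same for averages as for single points, yet one of their experiments favours averages. They close by asking about general linear observations. For $L_2$ approximation of a GP, function values are known to be almost as powerful as arbitrary linear measurements (Lu and Wang 2021). That theory relies on the optimal measurements being non-adaptive, which fails in optimisation. Further work is discussed in §6.

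Our goal is to compare the best policies under these kinds of feedback, prior by prior, without structural assumptions on the kernel. We give the algorithm in §3, upper bounds in §4 and lower bounds in §5. The notation $\widetilde O$ hides powers of logarithms of the number of arms, the budget and the inverse accuracy.

Our **contributions** are:

(i) a simulation of any $N$ adaptive, exact linear measurements by $\widetilde O(N/\eta^2)$ point queries, which raises the regret $R$ by only $\eta(R+\sigma)$, up to a negligible term (Theorem 1);

(ii) a cumulative regret bound in which the budget of a noise-free adaptive policy replaces the maximal information gain (Theorem 2);

(iii) upper and lower bounds on the speed-up from aggregated feedback that match up to logarithms at every noise level (Theorems 3 and 4).

In particular, when the noise is no larger than the target regret, function values are as good as any linear feedback, up to logarithms.

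## 2 Formulation and Preliminaries

### 2.1 Motivation

**Aggregated feedback.** An average touches many arms at once. It might locate a good region by group testing, or remove fine variation that hides a trend. Someone deciding whether to pool samples or build a wider sensor needs to know how large these gains can be.

**Why direct simulation fails.** One could try to estimate each linear measurement from point queries. However, the normalised sum of $n$ independent arms cannot be estimated from $o(n)$ of them. Moreover, a tiny error in one answer can change every later query of an adaptive policy. We therefore reproduce the *distribution* of the answers exactly, and tie them to $f$ only as far as the final recommendation requires.

### 2.2 Problem setting

**Assumption 1.** The arm space $\mathcal X$ has $n\ge2$ elements. The function $f$ is Gaussian with known mean $m$ and known covariance $k$, where $k(x,x)\le1$.

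The mean is unrestricted, so posteriors also satisfy this assumption. Continuous arm spaces are treated in Corollary 1. Fix a noise level $\sigma\ge0$.

**Definition 1 (Feedback).**

- A *point* query $x$ returns $f(x)$ plus independent $\mathcal N(0,\sigma^2)$ noise.
- An *aggregated* query is a probability vector $a$. It returns $\sum_xa(x)f(x)$ plus independent $\mathcal N(0,\sigma^2)$ noise.
- A *linear* query is any $a\in\mathbb R^{\mathcal X}$. It returns $\sum_xa(x)f(x)$ exactly.

**Definition 2 (Regret).** Let $f^*=\max_xf(x)$. A policy that recommends $\hat x$ has simple regret $\mathbb E[f^*-f(\hat x)]$. The infima over adaptive randomised policies with at most $N$ queries of each kind are
$$R_N^{\rm lin}\le R_N^{\rm agg}\le R_N^{\rm pt}.$$
A point policy that queries $x_1,\dots,x_T$ has cumulative regret $\mathbb E\sum_t(f^*-f(x_t))$.

Recommending a cell gives no advantage. Its aggregated regret equals the expected regret of a uniformly drawn representative point.

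Linear feedback also covers *side observations* from any family $(W_a)$ that is jointly Gaussian with $f$, such as derivatives or auxiliary tasks. Each $W_a$ is an affine function of $f$ plus a residual. The residuals are jointly independent of $f$, so a linear policy can sample them itself.

Throughout, $C$ and $c$ are positive absolute constants that may change from line to line.

### 2.3 Gaussian processes

Write
$$f(x)=m(x)+\langle\phi_x,\theta\rangle,\qquad\theta\sim\mathcal N(0,I_n),\qquad\|\phi_x\|\le1.$$
Since $R_n^{\rm lin}=0$, we need only simulate linear policies with $1\le N\le n$. We call the policy being simulated the *comparator*.

Fix its random seed and orthonormalise its queries, replacing any redundant query by a new direction. Let it recommend a maximiser of the posterior mean. These changes do not increase its regret.

In this *normal form*, the comparator observes $z_j=\langle v_j,\theta\rangle$ for $j\le N$. The $v_j$ are orthonormal, and $v_j$ is a function of $z_1,\dots,z_{j-1}$. The $z_j$ are independent standard normals, and
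$$\hat x(z)\in\arg\max_x\Big\{m(x)+\Big\langle\phi_x,\sum_jz_jv_j\Big\rangle\Big\}.$$

## 3 Algorithm: GPIF

We propose Gaussian Process optimisation with Imagined Feedback (GPIF). Its parameters are a tolerance $\delta\in(0,1]$ and two integer budgets $T_1,T_2\ge1$.

### 3.1 Probes and posterior updates

Let $x_0$ maximise $m$, and let $r=\mathbb Ef^*-m(x_0)$ be the regret without any queries. Put
$$\rho_x=\|\phi_x-\phi_{x_0}\|\le2,\qquad s_x=\rho_x+\delta+\sqrt2\sigma,\qquad\psi_x=(\phi_x-\phi_{x_0})/s_x.$$
To *probe* $x$, query $x$ and $x_0$, centre the difference of the answers and divide by $s_x$. The remaining noise has variance at most one. Add independent noise to make it exactly one. A probe thus costs two point queries and returns $\langle\psi_x,\theta\rangle+\mathcal N(0,1)$, where $\|\psi_x\|\le1$.

A *filter* is a pair $(\mu,K)$. To update it with $(v,\tau,\xi)$ is to set
$$u=\frac{Kv}{\sqrt{v^\top Kv+\tau^2}},\qquad\mu\leftarrow\mu+u\xi,\qquad K\leftarrow K-uu^\top.\tag{1}$$
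This is the Gaussian posterior update for an observation $y=\langle v,\theta\rangle+\mathcal N(0,\tau^2)$ whose *innovation* is $\xi=(y-\langle v,\mu\rangle)/\sqrt{v^\top Kv+\tau^2}$. We call $u$ the *gain*.

GPIF keeps a real filter $(\mu,K)$ and an imagined filter $(\mu',K')$. Only the imagined filter receives the comparator's answers.

### 3.2 Hints and demand

Consider the comparator running on an imagined $\theta'\sim\mathcal N(0,I)$. We reveal each answer gradually through $M$ *hints*, with $M$ chosen in Lemma 3. For $j\le N$ and $l\le M$, let
$$h_{(j-1)M+l}=\langle v_j,\theta'\rangle+\mathcal N(0,\tau_l^2),\qquad\tau_l^2=\frac{(M-l)(M-l+1)}M,\tag{2}$$
with independent noises. Since $\tau_M=0$, the last hint for query $j$ is $z_j$. Under this law, define
$$p_i(x)=\mathbb P(\hat x=x\mid h_1,\dots,h_i).$$

We use two weights, $w^1_x=\rho_x+\delta$ and $w^2_x=1$. The first accounts for prior uncertainty and the second for noise. For $\nu\in\{1,2\}$, set
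$$\pi_i^\nu(x)=\frac{w_x^\nu p_i(x)}{\sum_yw_y^\nu p_i(y)},\qquad\bar\pi_i^\nu(x)=\max_{i'\le i}\pi_{i'}^\nu(x),\qquad L_i^\nu=\sum_x\bar\pi_i^\nu(x).$$
With $\ell=1+\log n$ and $\bar\pi_{-1}^\nu=0$, the *demand* for probes is the measure
$$D_i^\nu=\frac{T_\nu}{\ell}\sum_{i'=0}^i\frac{\bar\pi_{i'}^\nu-\bar\pi_{i'-1}^\nu}{L_{i'}^\nu}.$$
An arm generates demand only when its weighted chance of being recommended reaches a new record. Write $|\cdot|$ for total mass. Since $L_i^\nu$ increases from $1$ to at most $n$,
$$|D_i^\nu|\le T_\nu,\qquad\frac{T_\nu}{\ell L_i^\nu}\,\pi_i^\nu\le D_i^\nu\le T_\nu\bar\pi_i^\nu.\tag{3}$$

**Algorithm 1: GPIF**

**Input:** a Gaussian belief, a comparator in normal form, $T_1,T_2,\delta$.

**Init:** $(\mu,K)=(\mu',K')=(0,I)$, queues $Q^1=Q^2=0$, and $D_{-1}^\nu=0$.

For each *block* $i=0,\dots,NM-1$:

1. Compute $p_i$. For $\nu=1,2$, add $D_i^\nu-D_{i-1}^\nu$ to $Q^\nu$.
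2. For $\nu=1,2$, while $|Q^\nu|\ge1$:
   - Set $q=Q^\nu/|Q^\nu|$ and subtract $q$ from $Q^\nu$.
   - Draw $x\sim q$, probe it, and compute the innovation $\xi$ for the real filter.
   - Update **both** filters with $(\psi_x,1,\xi)$.
3. Write $i+1=(j-1)M+l$ with $1\le l\le M$. Draw a private $\xi\sim\mathcal N(0,1)$ and set
$$h_{i+1}=\langle v_j,\mu'\rangle+\xi\sqrt{v_j^\top K'v_j+\tau_l^2}.$$
Update **only the imagined** filter with $(v_j,\tau_l,\xi)$.

**Return** $\hat x=\hat x(h_M,h_{2M},\dots,h_{NM})$.

By (3), GPIF always makes at most $2(T_1+T_2)$ point queries.

**Remark 1 (Comparison to Thompson sampling).** Probes follow the law of the comparator's recommendation, rather than that of the true maximiser. The running maximum lets one probe serve all later measurements. This is why the budget is linear in $N$.

**Remark 2 (Computational complexity).** Our results concern the number of queries. GPIF needs the probabilities $p_i$, and $M$ may be very large. We do not claim a polynomial running time.

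## 4 Theoretical Analysis

Lemma 1 expresses the loss of GPIF through the disagreement between its filters. Lemma 2 bounds that disagreement in the norm given by the real posterior precision. Lemma 3 transfers the bound to the recommended arm. Lemma 4 makes the loss proportional to the current regret, so that repeated runs contract it. All proofs are in Appendix A.

A *step* is a probe or a hint. At step $t$, let $\xi_t$ be the innovation and $K_t$ the real covariance before the step. Let $e_t$ be the imagined gain minus the real gain, where the real gain of a hint is zero. At termination, $\mu'-\mu=\sum_te_t\xi_t$.

Let $U$ collect the independent uniform variables used to draw arms, generated in advance. Let $R$ be the comparator's regret.

**Lemma 1.** The $\xi_t$ are standard normal given $U$ and the earlier innovations. The hints have the law (2) and are independent of $U$. The regret of GPIF equals
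$$R+\mathbb E\Big[s_{\hat x}\sum_t\langle\psi_{\hat x},e_t\rangle\xi_t\Big].$$

**Lemma 2.** On every run, and for every $M$,
$$\sum_te_t^\top K_t^{-1}e_t\le2N\big(1+\log(1+T_1+T_2)\big).$$

Let $\mathbb P^\nu$ have density $w^\nu_{\hat x}/\mathbb Ew^\nu_{\hat x}$ with respect to $\mathbb P$. Under $\mathbb P^\nu$, the hints remain independent of $U$, and $\pi_i^\nu$ is the law of $\hat x$ given $(U,h_1,\dots,h_i)$.

**Lemma 3.** For all sufficiently large $M$ there are random variables $\omega_\nu\ge0$, $\nu=1,2$, with $\mathbb E^\nu\omega_\nu\le5\ell^3/T_\nu$, such that every step $t$ of every block $i$ satisfies
$$\sum_x\pi_i^\nu(x)\langle\psi_x,e_t\rangle^2\le\omega_\nu\,e_t^\top K_t^{-1}e_t.$$

**Lemma 4.** For every $b\ge1$, we have $\mathbb E\rho_{\hat x}\le9br+4ne^{-b^2/2}$.

Together these give the guarantee for one run.

**Proposition 1.** Let $T\ge2(T_1+T_2)$, $\Lambda=\log(8nT/\delta)$ and $\Omega=\mathbb E[\max f-\min f]$.

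(a) The simple regret of GPIF is at most
$$R+65\Lambda^3\sqrt{N/T_1}\,(r+\delta)+8\Lambda^{5/2}\sigma\sqrt{N/T_2}.$$

(b) Pad the run to exactly $2(T_1+T_2)$ queries by querying $x_0$. Its cumulative regret is at most
$$4T_1\Omega+C\Lambda^2T_2(r+\delta).$$

Our main result follows by restarting GPIF from the current posterior.

**Theorem 1 (Point feedback matches linear feedback).** There is an absolute constant $C$ with the following property. Under Assumption 1, let $\sigma\ge0$, $N,T\ge1$ and $\delta\in(0,1]$. If
$$\eta:=C\log^{7/2}(8nT/\delta)\sqrt{N/T}\le1,$$
then
$$R_T^{\rm pt}\le R_N^{\rm lin}+\eta\,(R_N^{\rm lin}+\sigma)+\delta.$$

The queries themselves can also be made nearly optimal.

**Theorem 2 (Cumulative regret).** Under Assumption 1, for all $\sigma\ge0$ and $T\ge1$, some point policy has cumulative regret at most
$$C\log^8(2nT)\,\min_{N\ge1}\Big\{TR_N^{\rm lin}+\sigma\sqrt{NT}+N\Big\}.$$

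**Remark 3 (Comparison to information gain).** Theorem 2 recovers the usual $\widetilde O(\sqrt{\gamma T})$ bound at $\sigma=1$. Let $\gamma$ be the maximum of $\log\det(I+T\Sigma)$ over convex combinations $\Sigma$ of the matrices $\phi_x\phi_x^\top$. At the maximiser, the first-order condition gives $\phi_x^\top(I+T\Sigma)^{-1}\phi_x\le\gamma/T$ for all $x$. At most $2\gamma$ eigenvalues of $\Sigma$ exceed $1/T$. Measuring their eigenvectors leaves every variance at most $2\gamma/T$, and hence regret at most $2\sqrt{\gamma\log n/T}$.

An adaptive comparator can use far fewer than $\gamma$ measurements. Whenever noise-free optimisation reaches regret $1/T$ with polylogarithmically many queries, Theorem 2 gives noisy cumulative regret $\widetilde O(1+\sigma\sqrt T)$.

**Corollary 1 (Continuous arm spaces).** Let $f$ be a GP on $[0,1]^d$ with variances at most one. Suppose that its Lipschitz constant for the maximum norm has expectation at most $L$, where $L\ge1$. Let $R_N^{\rm lin}$ allow any observations jointly Gaussian with $f$. Then Theorem 1 holds with $n=\lceil1+L/\delta\rceil^d$ and last term $4\delta$. Theorem 2 holds with $n=\lceil1+LT\rceil^d$.

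The derivative tail bound assumed by Zhang, Tsuchida and Ong (2022) implies this Lipschitz condition. The overhead is then polynomial in $d$ and in the logarithms of the other parameters.

Finally, we compare aggregated and point feedback at the same noise level. With $1/0=\infty$, define
$$\Gamma(\varepsilon,\sigma)=1+\min\{\sigma^2/\varepsilon^2,\ 1/\sigma^2\}\le1+1/\varepsilon.$$

**Theorem 3 (Speed-up from aggregation).** Under Assumption 1, let $\varepsilon\in(0,1]$ and $N\ge1$. If $R_N^{\rm agg}\le\varepsilon$, then $R_T^{\rm pt}\le2\varepsilon$ for some
$$T\le C\,\Gamma(\varepsilon,\sigma)\,N\log^7(2nN/\varepsilon).$$

## 5 Examples and Lower Bounds

The noise terms in Theorems 1 and 2, and the factor $\Gamma$ in Theorem 3, are optimal up to logarithms.

**Theorem 4.** Let $N\ge2$, $\lambda=\log(2N)$ and $0<\sigma\le1$.

(a) For every $T\ge N$, some prior on $N$ arms satisfying Assumption 1 has
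$$R_N^{\rm lin}=0,\qquad R_T^{\rm pt}\ge c\sigma\sqrt{N/T}/\lambda.$$
Under this prior, every point policy has cumulative regret at least $c\sigma\sqrt{NT}/\lambda$.

(b) If $0<\varepsilon\le\min\{\sigma,c/\sqrt\lambda\}$, some prior on at most $CN\lambda/\sigma^2$ arms satisfying Assumption 1 has
$$R^{\rm agg}_{\lceil CN\lambda\rceil}\le\varepsilon,\qquad R_T^{\rm pt}>2\varepsilon\quad\text{for all }T\le c\,\Gamma(\varepsilon,\sigma)N/\lambda^2.$$
The aggregated policy uses only equally weighted averages over fixed, disjoint cells.

Outside the range $\varepsilon\le\sigma\le1$ we have $\Gamma\le2$. Up to logarithms, the largest possible speed-up is therefore:

| Noise level | Speed-up |
|---|---|
| $\sigma\le\varepsilon$ | $1$ |
| $\varepsilon\le\sigma\le\sqrt\varepsilon$ | $\sigma^2/\varepsilon^2$ |
| $\sqrt\varepsilon\le\sigma\le1$ | $1/\sigma^2$ |
| $\sigma\ge1$ | $1$ |

The prior in (b) has a non-zero mean. Each good arm is weakly correlated with a cell of poor arms, and averaging removes their independent variation. This resembles the high-frequency example of Zhang, Tsuchida and Ong (2022).

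The Gaussian assumption is essential. Let $f$ be the indicator of a uniformly random arm. Then $\lceil\log_2n\rceil$ exact averages find the maximum, while $T$ point queries leave regret at least $1-(T+1)/n$. Theorem 1 shows that no Gaussian prior admits a speed-up of this size.

## 6 Related Work

**Gaussian process bandits.** Srinivas et al. (2010) bounded regret through the maximal information gain. Bounds of order $\widetilde O(\sqrt T)$ are known for particular classes of priors (Scarlett 2018; Iwazaki 2025). For Brownian motion, the noise-free and noisy problems were solved separately (Grill, Valko and Munos 2018; Wang, Tan and Scarlett 2022). Theorem 2 is a general reduction from noisy to noise-free optimisation.

**Aggregated and linear feedback.** Zhang et al. (2024) extend aggregated feedback to conditional expectations. Gradients are studied by Wu et al. (2017) and Shekhar and Javidi (2021). Structured and auxiliary measurements are studied by Wang and Jones (2026) and Huang et al. (2026). These works concern particular algorithms or observation models. They do not compare optimal policies for all priors.

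**Function values and linear information.** For average-case $L_2$ approximation, Lu and Wang (2021, Theorem 2.1) match $N$ linear measurements with $O(N\log N)$ function values, up to a constant factor in the error. Krieg and Ullrich (2026) survey this subject. Theorem 1 is an analogue for adaptive optimisation.

The closest published simulation that we know is Theorem 10 of arXiv:2612.24697. It replaces scalar linear observations of a standard Gaussian matrix by matrix–vector products. It also uses private randomness to produce a transcript with exactly the right law, and it controls the error in operator norm. Our queries are single values of an arbitrary GP, and we control the error at the recommended arm.

**Techniques.** Sampling a target other than the true maximiser appears in satisficing Thompson sampling (Russo and Van Roy 2022). Gradual Gaussian revelation is familiar from stochastic localisation (Eldan 2013). The selection bound in Proposition 1 is of the kind used by Russo and Zou (2016). Lemma 4 uses the monotonicity behind anti-concentration of Gaussian maxima (Chernozhukov, Chetverikov and Kato 2015). The large-noise case of Theorem 3 uses the Poisson rejection sampler in the form given by Chen et al. (2026).

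## 7 Conclusion and Future Work

Under any Gaussian prior, a policy that reaches regret $\varepsilon$ with $N$ exact linear measurements can be replaced by one that reaches $2\varepsilon$ with $\widetilde O(N(1+\sigma^2/\varepsilon^2))$ point queries. Aggregated feedback gives more than a polylogarithmic gain only at intermediate noise. Its largest gain is about $1/\varepsilon$, at $\sigma=\sqrt\varepsilon$.

We have not optimised the logarithmic factors, and we do not know how much dependence on $\log n$ is necessary. It also remains open whether an efficient comparator can always be simulated efficiently.

## References

Chen, F.; Chewi, S.; Daskalakis, C.; and Rakhlin, A. 2026. High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338.

Chernozhukov, V.; Chetverikov, D.; and Kato, K. 2015. Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probability Theory and Related Fields*, 162.

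Eldan, R. 2013. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geometric and Functional Analysis*, 23.

Grill, J.-B.; Valko, M.; and Munos, R. 2018. Optimistic optimization of a Brownian. *NeurIPS*.

Huang, W.; Feng, Q.; Zhu, R.; and Hua, C. 2026. Gaussian process bandits with paired auxiliary observations. arXiv:2610.24737.

Iwazaki, S. 2025. Improved regret bounds for Gaussian process upper confidence bound in Bayesian optimization. *NeurIPS*.

Krieg, D.; and Ullrich, M. 2026. Approximation of functions: optimal sampling and complexity. arXiv:2602.02066.

Lu, W.; and Wang, H. 2021. On the power of standard information for tractability for $L_2$-approximation in the average case setting. arXiv:2101.05200.

*Query complexity and noise sensitivity share a threshold in the binary perceptron.* 2026. arXiv:2612.24697.

Revuz, D.; and Yor, M. 1999. *Continuous Martingales and Brownian Motion*. Springer, third edition.

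Russo, D.; and Van Roy, B. 2022. Satisficing in time-sensitive bandit learning. *Mathematics of Operations Research*, 47.

Russo, D.; and Zou, J. 2016. Controlling bias in adaptive data analysis using information theory. *AISTATS*.

Scarlett, J. 2018. Tight regret bounds for Bayesian optimization in one dimension. *ICML*.

Shekhar, S.; and Javidi, T. 2021. Significance of gradient information in Bayesian optimization. *AISTATS*.

Srinivas, N.; Krause, A.; Kakade, S.; and Seeger, M. 2010. Gaussian process optimization in the bandit setting: no regret and experimental design. *ICML*.

Tropp, J. A. 2012. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12.

Wang, W.; and Jones, C. N. 2026. Bayesian optimization with structured measurements: a vector-valued RKHS framework. arXiv:2605.09775.

Wang, Z.; Tan, V. Y. F.; and Scarlett, J. 2022. Tight regret bounds for noisy optimization of a Brownian motion. *IEEE Transactions on Signal Processing*, 70.

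Wu, J.; Poloczek, M.; Wilson, A. G.; and Frazier, P. I. 2017. Bayesian optimization with gradients. *NeurIPS*.

Zhang, M.; Bouabid, S.; Ong, C. S.; Flaxman, S.; and Sejdinovic, D. 2024. Indirect query Bayesian optimization with integrated feedback. arXiv:2412.13559.

Zhang, M.; Tsuchida, R.; and Ong, C. S. 2022. Gaussian process bandits with aggregated feedback. *AAAI*. arXiv:2112.13029.

# Supplementary Materials

## A Proofs

We prove the statements in order, using three elementary facts.

**(F1)** For a standard normal $Z$ and $b\ge1$, both $\mathbb P(Z>b)$ and $\mathbb E(|Z|-b)_+$ are at most $e^{-b^2/2}$.

**(F2)** A non-negative supermartingale started at $p$ reaches level $t$ with probability at most $p/t$. Integrating over $t$, a $[0,1]$-valued martingale started at $p$ has expected maximum at most $p(1+\log(1/p))$.

**(F3)** Fix $b\ge1$ and let $G=\max_x|f(x)-m(x)|$. Call $x$ *admissible* if $m(x)\ge m(x_0)-2b$. Replacing an inadmissible arm by $x_0$ loses at most $2(G-b)_+$. An admissible arm has regret at most $4b+2(G-b)_+$. By (F1), $\mathbb E(G-b)_+\le ne^{-b^2/2}$.

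### Proof of Lemma 1

The real filter is the posterior of $\theta$ given $U$, the private innovations and the probe outcomes so far. The innovation of a probe is therefore standard normal given this history. The same holds for a hint by construction. The number of steps is bounded, so we may append idle steps with $e_t=0$ and fresh innovations to make it deterministic. The $\xi_t$ are then independent standard normals, independent of $U$.

Now consider an *imagined experiment*. Draw $\theta'\sim\mathcal N(0,I)$, generate hints by (2), and select arms by the rules of GPIF. Answer each probe by $\langle\psi_x,\theta'\rangle+\mathcal N(0,1)$. The posterior of $\theta'$ follows the recursion for $(\mu',K')$, driven by the innovations of this experiment. These are again independent standard normals, independent of $U$.

The hints, $\hat x$ and $\mu'$ are the same functions of $(U,\xi)$ in both experiments. They therefore have the same joint law with $U$. This proves the claims about the hints.

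We have $\mathbb E\langle\phi_{x_0},\theta'\rangle=0$, and $\hat x$ is determined by the observations. Hence the comparator's expected reward is
$$\mathbb Em(\hat x)+\mathbb E\big[s_{\hat x}\langle\psi_{\hat x},\mu'\rangle\big].$$
In the same way, the expected reward of GPIF is $\mathbb Em(\hat x)+\mathbb E[s_{\hat x}\langle\psi_{\hat x},\mu\rangle]$. Subtracting gives the formula. ∎

### Proof of Lemma 2

Fix a run and put $T'=T_1+T_2$. The covariances depend only on the directions and noise levels used, and not on their order. The imagined filter receives every probe, so $0\preceq K'\preceq K$. Also $(1+T')^{-1}I\preceq K\preceq I$.

*Probes.* For a probe in direction $\psi$, let
$$y=K^{1/2}\psi,\quad B=K^{-1/2}K'K^{-1/2},\quad\alpha^2=1+\|y\|^2,\quad\beta^2=1+y^\top By.$$
Since $0\preceq B\preceq I$, we have $\|By\|^2\le\beta^2-1$. Thus
$$
\begin{aligned}
e^\top K^{-1}e=\Big\|\frac{By}\beta-\frac y\alpha\Big\|^2
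&\le\frac{\beta^2-1}{\beta^2}-\frac{2(\beta^2-1)}{\alpha\beta}+\frac{\alpha^2-1}{\alpha^2}\\
&=2\Big(1-\frac\beta\alpha\Big)-\Big(\frac1\alpha-\frac1\beta\Big)^2
\le\log\frac{\alpha^2}{\beta^2}.
\end{aligned}
$$

Let $A$ be the sum of $\psi\psi^\top$ over all probes. The determinant lemma gives $\prod\alpha^2=\det(I+A)$.

Let $\Pi$ project onto the orthogonal complement of the realised $v_1,\dots,v_N$. Giving the imagined filter all $N$ exact measurements at the start could only decrease each $\beta^2$. Hence $\prod\beta^2\ge\det(I+\Pi A\Pi)$.

This last determinant is that of a compression of $I+A$ to codimension $N$. By Cauchy interlacing, the ratio of the two determinants is at most the product of the $N$ largest eigenvalues of $I+A$. The probes therefore contribute at most $N\log(1+T')$.

*Hints.* The first $l$ hints for $v=v_j$ have total precision $\lambda_l=l/(M-l)$, with $\lambda_M=\infty$. At hint $l$, let $K''$ be the covariance given the probes so far and exact measurements along $v_1,\dots,v_{j-1}$.

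We have $K''=K^{1/2}PK^{1/2}$ for an orthogonal projection $P$, so $K''K^{-1}K''=K''$. By orthonormality of the $v_j$,
$$a:=v^\top K''v=\min_{w\in\operatorname{span}(v_1,\dots,v_{j-1})}(v-w)^\top K(v-w)\in\Big[\frac1{1+T'},1\Big].$$
With precision $\lambda$ along $v$, the imagined covariance is
$$K''-\frac\lambda{1+\lambda a}K''vv^\top K''.$$
In particular, the denominator in (1) is positive even for the last hint. The matrix $ee^\top$ is the decrease of this covariance from $\lambda_{l-1}$ to $\lambda_l$. Therefore
$$e^\top K^{-1}e=\int_{\lambda_{l-1}}^{\lambda_l}\frac{a\,d\lambda}{(1+\lambda a)^2}\le\int_{\lambda_{l-1}}^{\lambda_l}\min\Big\{1,\frac1{4\lambda},\frac{1+T'}{\lambda^2}\Big\}\,d\lambda.$$
The last integrand does not depend on $a$, which may change between hints. Its integral over $(0,\infty)$ is at most $2+\frac14\log(1+T')$. Summing over $j$ and adding the probes proves the lemma. ∎

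### Proof of Lemma 3

*Choice of $M$.* Given the hints alone, the variance of $z_j$ after its first $l$ hints is $1-l/M$. Its conditional mean thus has independent $\mathcal N(0,1/M)$ increments, which carry the same information as the hints. We can realise all these increments as those of one Brownian motion $B$ on $[0,N]$, with $z_j=B_j-B_{j-1}$.

By the Markov property, $p_i(x)$ is the value at $t=i/M$ of the martingale $\mathbb P(\hat x=x\mid B_s,\ s\le t)$. This martingale does not depend on $M$. Every martingale in a Brownian filtration has a continuous version (Revuz and Yor 1999, Chapter V, §3). The weights are positive, so
$$\kappa:=\max_{\nu,i}\|\pi_i^\nu-\pi_{i-1}^\nu\|_1\longrightarrow0\quad\text{almost surely as }M\to\infty.$$
Since $\kappa\le2$, all large $M$ satisfy $\mathbb E^\nu\kappa\le1/T_\nu$ for $\nu=1,2$. Fix such an $M$, fix $\nu$, and drop it from $\pi_i,D_i,L_i$.

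*The probes cover the demand.* For a measure $q$, put $\Sigma_q=\sum_xq(x)\psi_x\psi_x^\top$. The distributions $q_1,q_2,\dots$ removed from queue $\nu$ are functions of the hints alone. By Lemma 1, given all hints, the drawn arms $x_l\sim q_l$ are independent. Define
$$H_j=\sum_{l\le j}\Big(\tfrac12\Sigma_{q_l}-\psi_{x_l}\psi_{x_l}^\top\Big),\qquad\Theta=\max_{j\ge0}\lambda_{\max}(H_j)\ge0.$$

For a fixed symmetric $H$ and a bounded random symmetric $X$, Lieb's theorem gives
$$\mathbb E\operatorname{tr}e^{H+X}\le\operatorname{tr}e^{H+\log\mathbb Ee^X}$$
(Tropp 2012, Corollary 3.3). For $\|\psi\|\le1$ we have $e^{-\psi\psi^\top}\preceq I-\frac12\psi\psi^\top$, so $\log\mathbb E_{x\sim q}e^{-\psi_x\psi_x^\top}\preceq-\frac12\Sigma_q$. Given the hints, $\operatorname{tr}e^{H_j}$ is thus a supermartingale started at $n$.

By (F2), $\mathbb P(\Theta\ge\log n+t\mid\text{hints})\le e^{-t}$, and so $\mathbb E[\Theta\mid\text{hints}]\le\ell$. This also holds under $\mathbb P^\nu$, whose density is a function of the hints.

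After the probes of block $i$, the queue has mass less than one. Since $K^{-1}$ is $I$ plus the sum of $\psi\psi^\top$ over all probes so far,
$$\Sigma_{D_i}\preceq I+\sum_l\Sigma_{q_l}\preceq(1+2\Theta)I+2\sum_l\psi_{x_l}\psi_{x_l}^\top\preceq2(1+\Theta)K^{-1}.$$
Let $L$ be the final value of $L_i$. By (3), at that time
$$\Sigma_{\pi_i}\preceq\frac{2\ell L(1+\Theta)}{T_\nu}K^{-1}.\tag{4}$$

*Conclusion.* Set $\omega_\nu=2\ell L(1+\Theta)/T_\nu+\kappa$. Inequality (4) proves the claim for the hint of each block. For a probe in block $i\ge1$, combine (4) for block $i-1$ with $\Sigma_{\pi_i}\preceq\Sigma_{\pi_{i-1}}+\kappa I$. Here we use that $K^{-1}$ increases and dominates $I$. Probes in block $0$ have $e_t=0$.

Under $\mathbb P^\nu$, each $\pi_i(x)$ is a martingale. By (F2),
$$\mathbb E^\nu L\le\sum_x\pi_0(x)\big(1+\log(1/\pi_0(x))\big)\le\ell.$$
As $L$ is a function of the hints, $\mathbb E^\nu\omega_\nu\le(2\ell^2(1+\ell)+1)/T_\nu\le5\ell^3/T_\nu$. ∎

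### Proof of Lemma 4

By Lemma 1, we may take $\hat x$ to be the comparator's output on the true $f$. Put $Y_x=f(x)-f(x_0)$. Then $\max_xY_x\ge0$ and $\mathbb E\max_xY_x=r$.

Fix $t>0$ and let $\mathcal C=\{x:\rho_x\ge t\}$. Given the comparator's observations, $Y_{\hat x}$ is Gaussian with non-negative mean. Hence
$$\mathbb P(\rho_{\hat x}\ge t)\le2\,\mathbb P(Y_x\ge0\text{ for some }x\in\mathcal C).$$

Order the arms and write $u_x=(\phi_x-\phi_{x_0})/\rho_x$. For $x\in\mathcal C$, let $A_x$ be the set of $\theta$ for which:

- $x$ is the first maximiser of $Y_y/\rho_y$ over $y\in\mathcal C$;
- $Y_x\ge0$ and $\langle u_x,\theta\rangle\le b$.

By (F1), the last probability is at most $\sum_x\mathbb P(A_x)+ne^{-b^2/2}$.

Translation by $u_x/b$ raises $Y_x/\rho_x$ by $1/b$, and raises each other ratio by at most $1/b$. On $A_x+u_x/b$, the arm $x$ is therefore still the first maximiser, and $Y_x\ge t/b$. In particular, the translated sets are disjoint.

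On $A_x$, this translation multiplies the Gaussian density by at least $e^{-1-1/(2b^2)}\ge e^{-3/2}$. Consequently,
$$\mathbb P(\rho_{\hat x}\ge t)\le2e^{3/2}\,\mathbb P\big(\max_xY_x\ge t/b\big)+2ne^{-b^2/2}.$$
Integrate over $0<t\le2$ and use $2e^{3/2}<9$. ∎

### Proof of Proposition 1

(a) Put
$$Z_x=\sum_t\langle\psi_x,e_t\rangle\xi_t,\qquad V_x=\sum_t\langle\psi_x,e_t\rangle^2.$$
Gains do not depend on probe outcomes once the arms and hints are given. The steps of block $i$, and their vectors $e_t$, are therefore determined by $(U,h_1,\dots,h_i)$. Conditioning on these variables in each block, and then using Lemmas 3 and 2, gives
$$\mathbb E^\nu V_{\hat x}=\mathbb E^\nu\sum_i\sum_{t\in\text{block }i}\sum_x\pi_i^\nu(x)\langle\psi_x,e_t\rangle^2\le2N\Lambda\,\mathbb E^\nu\omega_\nu\le\frac{10N\Lambda^4}{T_\nu}.$$

Each $e_t$ is determined before $\xi_t$ is drawn. Hence $\mathbb E\exp(\lambda Z_x-\lambda^2V_x/2)=1$ for every fixed $x$ and $\lambda>0$. By Jensen's inequality,
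$$\mathbb E^\nu\Big[\lambda Z_{\hat x}-\frac{\lambda^2}2V_{\hat x}\Big]\le\log\frac{\mathbb E\sum_xw_x^\nu e^{\lambda Z_x-\lambda^2V_x/2}}{\mathbb Ew_{\hat x}^\nu}\le\log\frac{3n}\delta\le\Lambda.$$
Optimising $\lambda$ yields $\mathbb E^\nu Z_{\hat x}\le5\Lambda^{5/2}\sqrt{N/T_\nu}$.

Since $s_x=w_x^1+\sqrt2\sigma w_x^2$, the excess regret in Lemma 1 equals
$$(\mathbb Ew^1_{\hat x})\,\mathbb E^1Z_{\hat x}+\sqrt2\sigma\,\mathbb E^2Z_{\hat x}.$$
Lemma 4 with $b=\sqrt{2\Lambda}$ gives $\mathbb Ew^1_{\hat x}\le13\sqrt\Lambda(r+\delta)$. This proves (a).

(b) The cumulative regret equals
$$2(T_1+T_2)r+\mathbb E\sum_{\text{probes }x}\big(f(x_0)-f(x)\big).$$
We have $r\le\Omega$, and the probes from queue 1 contribute at most $T_1\Omega$.

For queue 2, keep $b=\sqrt{2\Lambda}$ and define
$$g_x=m(x_0)-m(x)\in[0,\Omega],\qquad c_x=g_x+b\rho_x,\qquad G'=\max_{x:\rho_x>0}\big(|\langle u_x,\theta\rangle|-b\big)_+.$$
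Then $f(x_0)-f(x)\le c_x+2G'$, and $\mathbb EG'\le\delta/(8T)$ by (F1).

The comparator's expected reward is at least $m(x_0)$, so $\mathbb Eg_{\hat x}\le b\,\mathbb E\rho_{\hat x}+2\mathbb EG'$. Lemma 4 now gives
$$\sum_xp_0(x)c_x\le C\Lambda(r+\delta).$$
By (3) and (F2), the expected number of probes of $x$ from queue 2 is at most
$$T_2\,p_0(x)\big(1+\log(1/p_0(x))\big)\le T_2\big((1+\Lambda)p_0(x)+e^{-\Lambda}\big).$$
Queue 2 therefore contributes at most
$$T_2\big(C\Lambda^2(r+\delta)+ne^{-\Lambda}(\Omega+2b)+2\mathbb EG'\big)\le\Omega+C\Lambda^2T_2(r+\delta).$$
Adding the terms proves (b). ∎

### Proof of Theorem 1

Fix a linear policy $\mathcal A$ with budget $N$ and regret $R$. Let $\Lambda=\log(8nT/\delta)$, $J=\lceil\Lambda\rceil$ and $T_1=T_2=\lfloor T/(4J)\rfloor$. For a sufficiently large constant in the definition of $\eta$, the condition $\eta\le1$ ensures that $T_1\ge1$ and
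$$\eta_0:=65\Lambda^3\sqrt{N/T_1}\le\eta/4.$$

Run GPIF $J$ times. Each run starts from the posterior given all real queries so far. Its comparator is $\mathcal A$ with a fresh seed, put in normal form for that posterior. Square roots, ties and the least suitable $M$ can all be chosen measurably.

The policy $\mathcal A$ ignores the earlier data, so its conditional regret has expectation $R$. Let $r_j$ be the expected regret of the posterior mean maximiser after $j$ runs. This arm is at least as good in expectation as the output of run $j$. Applying Proposition 1(a) conditionally and averaging gives
$$r_j\le R+\eta_0(r_{j-1}+\delta+\sigma).$$
Also $r_0\le\sqrt{2\log n}\le n$. Therefore
$$r_J\le\frac{R+\eta_0(\sigma+\delta)}{1-\eta_0}+4^{-J}n\le R+\eta(R+\sigma)+\delta.$$
At most $4JT_1\le T$ queries are used. Let $R$ decrease to $R_N^{\rm lin}$. ∎

### Proof of Theorem 2

Fix $N$, and take $\delta=1/T$, $\Lambda=\log(8nT^2)$ and $b=\sqrt{2\Lambda}$.

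Keep only the arms that are admissible under the initial prior. By (F3), this changes the cumulative regret by at most one. If only one arm remains, play it throughout. Otherwise, the restricted problem has a linear policy with budget $N$ and regret $R\le R_N^{\rm lin}+\delta$. To obtain it, redirect inadmissible recommendations to $x_0$ and treat measurements involving deleted arms as side observations.

On the remaining arms, $\mathbb E[\max f-\min f]\le C\sqrt\Lambda$. By the tower property, this bounds the expectation of $\Omega$ under every later posterior.

Choose $T_1=\lceil260^2\Lambda^6N\rceil$. In epoch $j=1,2,\dots$, restart GPIF as above with $T_2=2^j$, and pad it as in Proposition 1(b). When the next epoch no longer fits in the horizon, keep playing the current posterior mean maximiser. If $J$ epochs are completed, then $2^J\le T$.

Proposition 1(a) gives
$$r_j\le R+\tfrac14(r_{j-1}+\delta)+8\Lambda^{5/2}\sigma\sqrt{N2^{-j}}.$$
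By induction,
$$r_j\le2R+\delta+16\Lambda^{5/2}\sigma\sqrt{N2^{-j}}+4^{-j}\sqrt{2\Lambda}.$$

By Proposition 1(b), epoch $j$ has expected regret at most
$$CT_1\sqrt\Lambda+C\Lambda^22^j(r_{j-1}+\delta).$$
Fewer than $2(T_1+2^{J+1})$ rounds remain at the end. Each has expected regret $r_J$, so together they obey the same bound with $j=J+1$. Summing gives
$$C\big(\Lambda^2TR_N^{\rm lin}+\Lambda^{9/2}\sigma\sqrt{NT}+\Lambda^{15/2}N\big).$$
Choose the best $N$. ∎

### Proof of Corollary 1

Take a grid of $\lceil1+L/\delta\rceil^d$ points such that every arm is within $\delta/L$ of the grid. Rounding any random arm to the grid changes its expected reward by at most $\delta$.

Observations of the continuous process are side observations for the grid problem. The grid problem's linear regret is thus at most $R_N^{\rm lin}+\delta$. Returning from the grid to the cube costs at most $\delta$ per recommendation or query. Apply Theorem 1, or apply Theorem 2 with $\delta=1/T$. ∎

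### Proof of Theorem 3

*Case $\sigma^2\le\varepsilon$.* Here $\Gamma=1+\sigma^2/\varepsilon^2$, and $R_N^{\rm lin}\le\varepsilon$. Apply Theorem 1 with $\delta=\varepsilon/2$ and $T=\lceil C\Gamma N\log^7(2nN/\varepsilon)\rceil$. Since $\Gamma\le2/\varepsilon$, a sufficiently large $C$ gives $\eta\le\varepsilon/(2(\varepsilon+\sigma))$. Hence $R_T^{\rm pt}\le2\varepsilon$.

*Case $\sigma^2>\varepsilon$.* Here $\Gamma=1+\sigma^{-2}$. Take an aggregated policy with regret at most $3\varepsilon/2$. We reproduce its answers up to a small error in total variation.

Let $b\ge2$ and $\zeta=e^{-b^2/2}$. Redirect inadmissible recommendations to $x_0$, at an expected cost of at most $2n\zeta$. Condition on $f$, and suppose for now that $G\le b$.

For a query $a$, put $F=\sum_xa(x)f(x)$. Draw $x\sim a$, query it, subtract $m(x)$ and add $\sum_ya(y)m(y)$. The result has mean $F$ and is sub-Gaussian with variance proxy $b^2+\sigma^2$. Let $W$ be the average of $\lceil4b^4(b^2+\sigma^2)/\sigma^2\rceil$ independent such results.

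Put $\tau=\sigma/(2b)$. For the analysis, let $\overline W$ be $W$ clipped to $[F-\tau,F+\tau]$, and let $\overline F=\mathbb E\overline W$. The sub-Gaussian tail bound and its integral give
$$\mathbb P(W\ne\overline W)\le2\zeta,\qquad|\overline F-F|\le\sigma\zeta.$$

To answer the query, draw one copy $W_0$ and repeat the following trial until acceptance:

1. Draw a standard normal $Z$ conditioned on $|Z|\le b$.
2. Draw $P\sim\operatorname{Poisson}(2)$ and fresh copies $W_1,\dots,W_P$.
3. With probability $\prod_{i=1}^P\frac12\big(1+Z(W_i-W_0)/\sigma\big)$, accept and return $W_0+\sigma Z$.

First suppose that the clipped copies are used. Every factor then lies in $[0,1]$. By the Poisson generating function, the acceptance probability given $(Z,\overline W_0)$ is $e^{Zy-1}$, where $y=(\overline F-\overline W_0)/\sigma$ and $|y|\le1/b$.

The accepted $Z$ is therefore $\mathcal N(y,1)$ conditioned on $[-b,b]$. The excluded mass is at most $2e^{-(b-1/b)^2/2}\le2e\zeta$. Thus the answer is within $C\zeta$ of $\mathcal N(F,\sigma^2)$ in total variation.

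A trial with $P=0$ always accepts. The number of copies used is at most one plus the sum of the Poisson variables before their first zero. This has an exponential tail, so it exceeds $Cb^2$ with probability at most $\zeta$.

The actual policy uses unclipped copies. It stops and recommends $x_0$ if a factor leaves $[0,1]$, or if one answer needs more than $Cb^2$ copies. Coupling it to the clipped sampler shows that the whole transcript is within $CNb^2\zeta$ of the aggregated transcript in total variation.

When $G\le b$, every admissible arm has regret at most $4b$. By (F1) and (F3), the event $G>b$ contributes at most $Cnb\zeta$. The total excess regret is therefore at most $C(Nb^3+nb)\zeta$. This is at most $\varepsilon/2$ when $b^2=C\log(2nN/\varepsilon)$ with $C$ sufficiently large. The number of point queries is at most $CNb^8(1+\sigma^{-2})$. ∎

### Proof of Theorem 4

*The priors.* Let $\theta_j$ and $\zeta_{j,i}$ be independent standard normals, and let $0<\alpha\le1$. There are $N$ *candidates*, with $f(j)=\alpha\theta_j$. For (b), attach to each candidate a cell of $S$ *decoys*,
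$$f(j,i)=-B+(\sigma\theta_j+\zeta_{j,i})/\sqrt2,\qquad1\le i\le S.$$
All variances are at most one. The number $B$ is chosen last, as large as needed. Put $\beta=\alpha^2/\sigma^2$ without decoys, and $\beta=\max\{\alpha^2/\sigma^2,\sigma^2\}$ with them.

We first show that
$$T\le cN/(\beta\lambda)\quad\Longrightarrow\quad R_T^{\rm pt}\ge c\alpha/\sqrt\lambda.\tag{5}$$

Choose $u$ with $\mathbb P(\theta_1>u)=1/N$, so that $0\le u\le\sqrt{2\lambda}$. Put $h=1/(1+u)$. Let $A_j$ be the event that $\theta_j\in[u+h,u+2h]$ and all other coordinates are at most $u$. These events are disjoint.

Write $\varphi$ for the standard normal density. The interval has mass at least $e^{-2}h\varphi(u)$, and the Mills ratio bound gives $1/N\le2h\varphi(u)$. Hence $\mathbb P(A_j)\ge e^{-3}/(2N)$.

Let $\theta^0$ have independent standard normal coordinates conditioned to be at most $u$. Form $\theta^j$ by replacing coordinate $j$ with an independent normal conditioned on $[u+h,u+2h]$. Then $\theta^j$ has the law of $\theta$ given $A_j$.

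We may reveal each queried decoy exactly, since this only helps the policy. Repeating such a query then gives no information. Let $T_j$ count the queries to candidate $j$ and its decoys. For fixed $\theta^0$ and $\theta^j$, the chain rule for the transcript laws gives
$$\mathrm{KL}(P_{\theta^0}\|P_{\theta^j})\le\frac\beta2(\theta_j^j-\theta_j^0)^2\,\mathbb E_{\theta^0}T_j.$$
Since $\sum_jT_j\le T$, the average over $j$ and over these parameters is at most
$$\frac{\beta T}{2N}\,\mathbb E\max_j(u+2-\theta_j^0)^2\le\frac{C\beta T\lambda}N.$$

Under the hypothesis of (5), Pinsker's and Jensen's inequalities bound the average total variation by $1/4$. Under $\theta^0$, the probability of recommending $j$, averaged over $j$, is at most $1/N\le1/2$. Therefore
$$\frac1N\sum_j\mathbb P(\hat x\ne j\mid A_j)\ge\frac14.$$

On $A_j$, any other candidate has regret at least $\alpha h$. For large $B$, all decoys have regret at least $\alpha h$ outside an event of probability $e^{-3}/16$. The expected regret is thus at least $\alpha h(e^{-3}/8-e^{-3}/16)$. This proves (5).

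(a) Use no decoys, and take $\alpha=c\sigma\sqrt{N/(T\lambda)}$ with $c$ small. Measuring every candidate gives $R_N^{\rm lin}=0$, and (5) gives the simple regret bound. The cumulative bound follows by recommending a uniformly chosen queried arm.

(b) Take $\alpha=C_0\varepsilon\sqrt\lambda$, with an absolute $C_0\ge1$ large enough that the bound in (5) exceeds $2\varepsilon$. The hypothesis on $\varepsilon$ ensures $\alpha\le1$. Since $\varepsilon\le\sigma\le1$, we have $1/\beta\ge\Gamma/(2C_0^2\lambda)$. This proves the claim about point feedback.

For aggregated feedback, put $Q=\lceil9C_0\lambda\rceil$ and $S=\lceil Q/\sigma^2\rceil$. Query the average of each decoy cell $Q$ times. The mean answer for cell $j$ is $-B+\sigma\theta_j/\sqrt2$ plus independent Gaussian noise of variance
$$\frac1{2S}+\frac{\sigma^2}Q\le\frac{3\sigma^2}{2Q}.$$
The posterior means of the $\theta_j$ are therefore independent $\mathcal N(0,\chi^2)$ variables with $Q/(Q+3)\le\chi^2\le1$. Recommend the candidate with the largest posterior mean. Its regret among the candidates is
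$$\alpha(1-\chi)\,\mathbb E\max_j\theta_j\le\frac{3\alpha\sqrt{2\lambda}}Q\le\frac\varepsilon2.$$
For large $B$, the decoys add at most $\varepsilon/2$ to $\mathbb Ef^*$. Thus $R_{NQ}^{\rm agg}\le\varepsilon$, and the number of arms is $N(1+S)\le CN\lambda/\sigma^2$. ∎
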